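# The Memory Cost of Time Independence in Federated Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A streaming or federated algorithm for PCA is *time-independent* if its output does not depend on the order in which the data arrive. We determine the memory that this property requires. For rank $r$, dimension $d$ and error $\varepsilon$, it is known that $O(dr/\varepsilon)$ words suffice for a deterministic algorithm, and also for a randomised time-independent one. We prove that an algorithm which is both deterministic and time-independent needs $\min\{d^2,dr/\varepsilon^2\}$ words, up to a factor polylogarithmic in $1/\varepsilon$, and that this many suffice. The lower bound allows arbitrary nonlinear summaries and uses insertion-only streams of polynomial length. If the output depends only on the covariance matrix, the bounds match up to a constant. In particular, no deterministic modification of Frequent Directions can remove its dependence on order while keeping its memory and accuracy.

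## 1 Introduction

In a federated network, nobody controls the order in which data are processed. Clients finish at different times, and aggregators merge whatever reaches them first. It is therefore attractive for the final model to depend on the data alone, so that two runs on the same dataset give the same answer.

Grammenos, Mendoza-Smith, Crowcroft and Mascolo [12] call this property *time independence* and make it a design goal for memory-limited PCA. Their algorithm merges truncated singular value decompositions, building on Iwen and Ong [16], and their Lemma 10 asserts that without privacy noise it is invariant to permutations of the data. The proof establishes this for the exact SVD, but truncation breaks it. Take fixed rank one and batches of size one. A stream consisting of $3e_1$ followed by six copies of $2e_2$ returns $e_1$, and its reversal returns $e_2$. Examples of this kind appear in [11]. This leaves a basic question: *how much memory does time-independent PCA actually need?*

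Two families of algorithms reach error $\varepsilon$ with $O(dr/\varepsilon)$ words. Frequent Directions [10] is deterministic and mergeable, but its output depends on the order. Random linear sketches [2, 21] ignore the order, but succeed only with some probability on each input. The standard lower bound, $\Omega(dr/\varepsilon)$ bits [22], applies to both families and does not detect any cost of time independence.

Low-rank recovery [3, 5] provides larger linear sketches that work for all inputs. The limits of sketches that are *linear in the covariance* are described by Gelfand numbers of Schatten classes [4, 15]. Those results do not cover general algorithms, for two reasons.

First, a time-independent algorithm need not be additive. Its summaries can be made mergeable [8], but the reductions from streaming algorithms to linear sketches [9, 18] use deletions and extremely long streams, and can fail without such assumptions [17]. Ganguly's $\varepsilon^{-2}$ bound for deterministic frequency estimation with deletions [9] is the closest precedent for our result.

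Second, even an additive summary $\sum_t\phi(y_t)$ may use features $\phi$ that are not quadratic. The usual tool against such features is Alon's rank bound [1]. Applied to nearly orthogonal data with $r=1$, it gives only about $d/\varepsilon$.

**Summary of contributions:** Our main result is a nearly tight memory lower bound for every deterministic time-independent PCA algorithm (Theorem 1). Its proof has two components: (1) a reduction that extracts additive features from any such algorithm, using streams of polynomial length although the alphabet is exponentially large, and (2) a lower bound on the number of features needed at rank $r$. For algorithms whose output is determined by the covariance, we obtain the exact order of the memory (Theorem 2). The matching algorithm is a direct application of low-rank recovery.

## 2 Notation & Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. Eigenvalues $\lambda_k$ and singular values $\sigma_k$ are in decreasing order, and $\Lambda_r(C)=\sum_{k\le r}\lambda_k(C)$. The letter $K$ denotes an absolute constant that may change between occurrences, and $K_\delta$ may also depend on $\delta$.

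**Streaming model:** The data $Y=[y_1,y_2,\dots]$ consist of at most $n$ columns from the grid
$$\mathcal G=\{y\in d^{-2}\mathbb Z^d:\|y\|\le1\}.$$
Rounding the coordinates of a vector $x$ in the unit ball towards zero gives $[x]\in\mathcal G$ with
$$\|xx^T-[x][x]^T\|_*\le 2d^{-3/2}.\tag{1}$$
A deterministic algorithm with $s$ bits has at most $2^s$ states. It updates its state after each column, and maps its final state to a rank-$r$ orthogonal projection $P$. The update and output maps are arbitrary. A *word* is $O(\log n)$ bits.

**Federated learning:** A protocol with a fixed rule for merging summaries can absorb one column at a time. Lower bounds for streaming algorithms therefore apply to the size of its summaries.

**Accuracy:** Let $Y_r$ be a best rank-$r$ approximation of $Y$. An algorithm is *$\varepsilon$-accurate* if, on every stream,
$$\|Y-PY\|_F^2\le(1+\varepsilon)\|Y-Y_r\|_F^2.$$
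It is *weakly $\varepsilon$-accurate* if its excess error is at most $\varepsilon\|Y\|_F^2$. With $C=YY^T$, this reads
$$\operatorname{tr}(PC)\ge\Lambda_r(C)-\varepsilon\operatorname{tr}C.\tag{2}$$
Our lower bounds assume only (2).

**Time independence:** An algorithm is *time-independent* if permuting the columns never changes its output. Its internal state may depend on the order. It is *covariance-determined* if, more strongly, its output is a function of $YY^T$.

We identify multisets of columns with vectors $f\in\mathbb N^{\mathcal G}$, of size $|f|=\|f\|_1$, and write $P(f)$ for the output on $f$. For real $w\in\mathbb R^{\mathcal G}$, let $w_\pm$ be its positive and negative parts and put $C(w)=\sum_yw(y)yy^T$. Then $\|C(w)\|_*\le\|w\|_1$.

## 3 Time-Independent PCA

There is an absolute constant $c>0$ such that the following two theorems hold whenever $1\le r\le cd$, $0<\varepsilon\le c$ and $n\ge d^{20}$.

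**Theorem 1 (Cost of time independence).** *Every deterministic, time-independent, weakly $\varepsilon$-accurate algorithm uses at least*
$$c\,\min\Big\{d^2,\ \frac{dr}{\varepsilon^2\log^8(1/\varepsilon)}\Big\}\log n\quad\text{bits}.$$

**Theorem 2 (Covariance-determined algorithms).** *The least memory of a deterministic covariance-determined algorithm is*
$$\Theta\big(\min\{d^2,\ dr/\varepsilon^2\}\log n\big)\quad\text{bits},$$
*both for $\varepsilon$-accuracy and for weak $\varepsilon$-accuracy.*

Covariance-determined algorithms are time-independent, so Theorem 1 is tight up to the factor $\log^8(1/\varepsilon)$.

### 3.1 Merging by addition

The upper bound is attained by Algorithm 1. Its merge operation is exact addition, so neither the arrival order nor the aggregation tree affects the result.

> **Algorithm 1: Additive PCA**
>
> **Data:** columns $y_t$ held by the clients, and fixed matrices $G_1,\dots,G_M\in\{\pm1\}^{d\times d}$.
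>
> 1. Each client maintains $z_0=\sum_t\|y_t\|^2$ and $z_j=\sum_ty_t^TG_jy_t$ for $1\le j\le M$.
> 2. Each aggregator adds the vectors $z$ that it receives.
> 3. The root finds the matrix $\hat C\succeq0$ of least Frobenius norm with $\operatorname{tr}\hat C=z_0$ and $\langle G_j,\hat C\rangle=z_j$ for all $j$.
>
> **Result:** the projection onto $r$ leading eigenvectors of $\hat C$, with ties broken by a fixed rule.

**Lemma 1 (Additive sketch).** *For some $M=O(dr/\varepsilon^2)$ there are matrices $G_j$, jointly described by $O(M\log d)$ bits, for which Algorithm 1 is $\varepsilon$-accurate.*

Lemma 1 is proved in Appendix A. Each counter is a multiple of $d^{-4}$ of magnitude at most $nd$, so it fits in a word. When $M>d^2$, one stores $YY^T$ instead.

### 3.2 From collisions to features

Fix an algorithm as in Theorem 1, with $s$ bits. By decreasing $c$ we may assume that $d$ exceeds any given constant. We may also assume $\varepsilon\ge1/d$, since both minima above equal $d^2$ at $\varepsilon=1/d$. Put
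$$p=\lfloor d/3\rfloor,\qquad L=\lceil\sqrt n\rceil,\qquad m=2\lfloor s/\log_2L\rfloor+2 .$$
It suffices to bound $m$ from below, and we may assume $m\le d^2$.

For multisets of size at most $n/2$, write $g\equiv g'$ if $P(g+f)=P(g'+f)$ for all $|f|\le n/2$. We call such a pair a *collision*. If some orderings of $g$ and $g'$ reach the same state, time independence gives $g\equiv g'$. Hence there are at most $2^s$ equivalence classes.

A collision can be applied repeatedly inside a long stream. This constrains all real linear combinations of collisions.

**Lemma 2 (Amplification).** *Let $w=\sum_jc_j(g_j-g_j')$, where $c_j\in\mathbb R$, $g_j\equiv g_j'$ and $\sum_j(|g_j|+|g_j'|)\le n/d^3$. Suppose that $w$ is supported on vectors whose last $r$ coordinates vanish. Then*
$$\lambda_k(\pm C(w))\le K\varepsilon rk^{-2}\|w\|_1\qquad(1\le k\le r).$$

The bound involves $\|w\|_1$ after cancellation, and the sizes of the $c_j$ play no role. Lemma 2 already gives the lower bound of Theorem 2, as shown in Appendix B.3.

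For Theorem 1 we use Gaussian inputs. Let $\omega=(U,V)$ be a pair of $p\times r$ matrices with the standard Gaussian law $\gamma$, and put
$$X(\omega)=\frac{UV^T}{p\sqrt r},\qquad\Omega=\{\omega:\|U\|,\|V\|\le4\sqrt p\}.$$
The entries of $X$ are uncorrelated with variance $p^{-2}$, and $\gamma(\Omega)\ge1-2e^{-2p}$.

An *$(m,\delta,\eta)$-feature system* consists of a set $\Omega_0\subseteq\Omega$ with $\gamma(\Omega_0)\ge1/4$ and finitely valued measurable maps $\xi,\zeta:\Omega_0\to\mathbb R^{p\times p}$ and $\phi,\psi:\Omega_0\to\mathbb R^m$ such that, for all $\omega,\omega'\in\Omega_0$,
$$\|\xi(\omega)-X(\omega)\|_F\le\delta,\qquad\|\zeta(\omega)-X(\omega)\|_F\le\delta,$$
$$|\langle\xi(\omega),\zeta(\omega')\rangle-\langle\phi(\omega),\psi(\omega')\rangle|\le\eta.\tag{3}$$

**Lemma 3 (Feature extraction).** *For $\delta\in(0,1)$ and $d\ge K_\delta$, the algorithm yields an $(m,\delta,K_\delta\varepsilon)$-feature system.*

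Lemmas 2 and 3 are proved in Appendix B.

### 3.3 Counting features

**Theorem 3 (Feature lower bound).** *There are absolute constants $\delta,c_1>0$ such that, if $1\le r\le c_1p$ and $0<\eta\le c_1$, every $(m,\delta,\eta)$-feature system satisfies*
$$m\ge c_1\min\Big\{p^2,\ \frac{pr}{\eta^2\log^8(1/\eta)}\Big\}.$$

Theorem 1 follows by applying Lemma 3 with this $\delta$. Theorem 3 is proved in Appendix C. The proof first replaces the features by linear ones, which is the only source of logarithmic loss. It then finds a coupling of $\omega$ and $\omega'$ on which the linear features make a large error.

## 4 Comparison with Existing Algorithms

The table gives the memory in the range $r/\varepsilon^2\le d$. The tilde hides powers of $\log(1/\varepsilon)$.

| Method | Deterministic | Time-independent | Words |
|---|---|---|---|
| Frequent Directions [10] | yes | no | $O(dr/\varepsilon)$ |
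| Random linear sketches [2, 21] | no | yes | $O(dr/\varepsilon)$ |
| Optimum with both properties | yes | yes | $\tilde\Theta(dr/\varepsilon^2)$ |

Equivalently, with $d\ell$ words and $r\ll\ell\ll d$, Frequent Directions has error $O(r/\ell)$. A deterministic time-independent algorithm has error at least $\sqrt{r/\ell}$, up to logarithmic factors. For $r=1$ and $\varepsilon=d^{-1/2}$, Frequent Directions uses $O(d^{3/2})$ words, while time independence forces $d^{2-o(1)}$, nearly the size of the full covariance matrix.

## 5 Discussion & Conclusions

Time independence is compatible with $O(dr)$ memory at any fixed accuracy, but for deterministic algorithms it squares the dependence on $1/\varepsilon$. Adding quadratic measurements is then a nearly optimal way to merge.

We have not removed the factor $\log^8(1/\varepsilon)$, and we do not know whether nonlinear features can save any unbounded factor. The matrices in Lemma 1 are shown to exist but are not explicit, and the working space of the final decoding is not counted. The lower bounds concern exact invariance. An algorithm whose output is merely close under permutations is not covered.

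## 6 Broader Impact

Operators of decentralised systems may need results that are both reproducible and correct on every input. Our bounds quantify the memory that this combination requires. Algorithm 1 provides no privacy guarantee by itself.

# Supplementary Material

The proofs are arranged in three appendices:

1. Appendix A proves the upper bound.
2. Appendix B derives the consequences of time independence.
3. Appendix C proves the feature lower bound.

## A Additive Sketch Guarantees

*Proof of Lemma 1.* Let $k=\lceil512r/\varepsilon^2\rceil$ and $\mathcal S(W)=M^{-1/2}(\langle G_j,W\rangle)_{j\le M}$. We use two published facts.

- If the signs are $O(M)$-wise independent, then $\mathcal S$ preserves the norm of a fixed $W$ to any fixed relative precision, except with probability $e^{-\Omega(M)}$ [7, Theorem 2.2].
- For $M\ge Kdk$, this concentration implies that with positive probability $\frac12\|W\|_F\le\|\mathcal S(W)\|\le\frac32\|W\|_F$ for all $W$ of rank at most $k$ [3, Theorem 2.3].

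Fix such a choice of signs. Its seed has $O(M\log d)$ bits.

Let $C=YY^T$ and $H=\hat C-C$, so that $\mathcal S(H)=0$ and $\operatorname{tr}H=0$. Split the SVD of $H$ into consecutive pieces $H_1,H_2,\dots$ of $k$ terms each. Then $\sum_{i\ge2}\|H_i\|_F\le\|H\|_*/\sqrt k$. Also $\mathcal S(H_1)=-\sum_{i\ge2}\mathcal S(H_i)$ gives $\|H_1\|_F\le3\sum_{i\ge2}\|H_i\|_F$. Hence
$$\sqrt{2r}\,\|H\|_F\le\tfrac\varepsilon4\|H\|_*.\tag{4}$$

Let $P^\star$ be an optimal projection for $C$. Put $Q=I-P^\star$ and $\rho=\operatorname{tr}(QC)=\|Y-Y_r\|_F^2$. The matrix $H'=H-QHQ$ has rank at most $2r$ and $\|H'\|_F\le\|H\|_F$. Since $C,\hat C\succeq0$,
$$\|QHQ\|_*\le\operatorname{tr}(QH)+2\rho=-\operatorname{tr}H'+2\rho.$$
Thus $\|H\|_*\le2\sqrt{2r}\|H\|_F+2\rho$, and (4) gives $\|H\|_*\le4\rho$. The output $P$ is optimal for $\hat C$, so
$$\operatorname{tr}((P^\star-P)C)\le\operatorname{tr}((P-P^\star)H)\le\sqrt{2r}\|H\|_F\le\varepsilon\rho.\qquad\square$$

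## B Consequences of Time Independence

### B.1 Forcing a tie

Different covariance matrices can have the same principal subspace. The next lemma adds common data that exposes their difference.

**Lemma 4.** *Let $C_+,C_-\succeq0$ vanish on the last $r$ coordinates, with $\operatorname{tr}(C_++C_-)\le1$. Let $H=C_+-C_-$, let $1\le k\le r$, and suppose $\lambda_k(H)>0$. There is $A\succeq0$ with $\operatorname{tr}A\le5r/k$ and the following property. If a rank-$r$ projection $P$ satisfies*
$$\operatorname{tr}(P(C_\pm+A))\ge\Lambda_r(C_\pm+A)-\theta$$
*for both signs, then $k\lambda_k(H)\le8\theta$.*

*Proof.* Let $\bar C=(C_++C_-)/2$, and let $Q$ project onto its eigenvectors with eigenvalue above $1/k$. The rank $j$ of $Q$ is at most $k/2$. Put $G=(I-Q)\bar C$, so that $0\preceq G\preceq I/k$.

The span of $k$ leading eigenvectors of $H$ meets $\ker Q$ in dimension at least $k-j$. Let $S$ project onto a $(k-j)$-dimensional subspace of this intersection, and let $N$ project onto the last $r$ coordinates. The projections $Q,S,N$ are mutually orthogonal. Define
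$$A=(I-2S)G(I-2S)+2(S/k-SGS)+Q/k+2N/k.$$
Every term is positive semidefinite, and $\operatorname{tr}A\le\frac12+2+2r/k\le5r/k$. Moreover,
$$\bar C+A=(Q\bar CQ+Q/k)+\tfrac2k(S+N)+2(I-S)G(I-S).$$
These three summands have orthogonal ranges. Their nonzero eigenvalues are respectively above, equal to, and at most $2/k$.

Choose subprojections $N_+,N_-$ of $N$ with ranks $r-k$ and $r-j$. Both $P_+=Q+S+N_+$ and $P_-=Q+N_-$ are optimal for $\bar C+A$. Testing $C_\pm+A$ against $P_\pm$ gives
$$\Lambda_r(C_++A)+\Lambda_r(C_-+A)\ge2\Lambda_r(\bar C+A)+\tfrac12\operatorname{tr}(SH),$$
and $\operatorname{tr}(SH)\ge k\lambda_k(H)/2$. The hypothesis on $P$ bounds the left side by $2\Lambda_r(\bar C+A)+2\theta$. $\square$

### B.2 Amplifying collisions

*Proof of Lemma 2.* By symmetry it suffices to treat $+C(w)$. We may assume $\lambda_k(C(w))>0$, $\|w\|_1=1$ and all $c_j\ge0$.

Take $A$ from Lemma 4 for $C_\pm=C(w_\pm)$. Rounding its eigenvectors and using (1) gives a vector $a\ge0$ with at most $d$ nonzero entries such that
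$$\|a\|_1\le5r/k,\qquad\|C(a)-A\|_*\le\varepsilon r/k.$$
Put
$$\Gamma=\sum_j(g_j+g_j'),\qquad T=\frac n{24d},\qquad q_0=\lceil Tw_-+Ta\rceil+2\Gamma.$$

Consider any $q=q_0+\sum_jt_j(g_j-g_j')$ whose integer coefficients satisfy $|t_j-tc_j|\le1$ for a common $t\in[0,T]$. Entrywise, $q$ differs from $q_0+tw$ by at most $\Gamma$. Since $Tw_-+tw\ge0$, this gives $q\ge\Gamma$. As $w$ has at most $|\Gamma|$ nonzero entries, it also gives
$$\|q-(T-t)w_--tw_+-Ta\|_1\le4|\Gamma|+d\le\varepsilon T.\tag{5}$$
In particular, $|q|\le(2+5r)T\le n/2$.

Thus $q$ is a multiset containing every $g_j'$. Raising one $t_j$ by one replaces a copy of $g_j'$ with $g_j$, which leaves the output unchanged. Follow $t_j=\lfloor tc_j\rfloor$ from $t=0$ to $t=T$, making one increment at a time. We reach a multiset $q_T$ with $P(q_T)=P(q_0)$.

By (5), $C(q_0)/T$ and $C(q_T)/T$ are within $2\varepsilon r/k$ in nuclear norm of $C_-+A$ and $C_++A$ respectively. Their traces are at most $7r/k$. By (2), the common output satisfies the hypothesis of Lemma 4 with $\theta=11\varepsilon r/k$. $\square$

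### B.3 Covariance-determined algorithms

*Proof of the lower bound in Theorem 2.* We work in the first $2p$ coordinates. Consider the $D=p(2p+1)\le d^2$ grid vectors $d^{-2}e_i$ and $d^{-2}(e_i+e_j)$, $i<j$. Their outer products form a basis of the symmetric matrices. Identify multisets of these vectors with $\mathbb N^D$.

Let $\mathcal V\subseteq\mathbb R^D$ be spanned by the differences $a-a'$ with $a\equiv a'$ in $\{0,\dots,L\}^D$. Choose a coordinate subspace $\mathbb R^I$ complementary to $\mathcal V$. The elements of $\{0,\dots,L\}^I$ are pairwise inequivalent, so $(L+1)^{|I|}\le2^s$. Hence $\mathcal V$ has codimension at most $m$.

Let $H\in C(\mathcal V)$. By (1), $\max_y|y^TZy|\ge\|Z\|/2$ for every symmetric $Z$, where $y$ ranges over the grid. Duality and Carathéodory's theorem give $H=C(w)$, where $\|w\|_1\le2\|H\|_*$ and $w$ has at most $d^2$ nonzero entries.

Every grid vector satisfies $yy^T=C(z_y)$ for some $z_y\in\mathbb Z^D$ with $\|z_y\|_1\le d^6$. Since the output is covariance-determined, $\mathbf 1_y+(z_y)_-\equiv(z_y)_+$. Now write
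$$w=\sum_yw(y)(\mathbf 1_y-z_y)+\sum_yw(y)z_y.$$
The last sum has covariance $H$, so it lies in $\mathcal V$. Therefore $w$ is a combination of collisions of total size at most $2d^8+2d^4L\le n/d^3$. Lemma 2 with $k=\lceil r/2\rceil$ gives
$$\lambda_k(H)\le K\varepsilon\|H\|_*/r\qquad\text{for all }H\in C(\mathcal V).\tag{6}$$

The matrices $W\in\mathbb R^{p\times p}$ with $\left(\begin{smallmatrix}0&W\\W^T&0\end{smallmatrix}\right)\in C(\mathcal V)$ form a subspace of codimension at most $m$. A uniformly random rank-$r$ partial isometry has expected squared Frobenius distance at most $rm/p^2$ from this subspace. Choose $W$ in the subspace within distance $\sqrt{rm}/p$ of such a partial isometry. Then $\|W\|_*\le r+\sqrt{rm/p}$.

If $m>p^2/16$, we are done. Otherwise Mirsky's inequality shows that at most $r/4$ of the first $r$ singular values of $W$ are below $1/2$, so $\sigma_k(W)\ge1/2$. Then (6) gives $1\le K\varepsilon(1+\sqrt{m/(pr)})$, and hence $m\ge pr/(K\varepsilon^2)$. $\square$

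### B.4 Extracting features

The first step below is a sampling argument in the style of Clarkson [6]. It avoids applying linear algebra to the whole alphabet, which would require exponentially long streams.

*Proof of Lemma 3.* For $\omega\in\Omega$, let $u_t,v_t$ be the columns of $U,V$. The *block* $f_\omega$ is the multiset of the $r$ vectors $[(u_t,v_t,0)/\sqrt{32p}]$. For a block $f$, let $\xi(f)$ be $32/\sqrt r$ times the submatrix of $C(f)$ with rows $1,\dots,p$ and columns $p+1,\dots,2p$. By (1),
$$\|\xi(f_\omega)-X(\omega)\|_F\le64/d\le\delta/2,\qquad\|\xi(f_\omega)\|\le17/\sqrt r,\qquad\operatorname{rank}\xi(f_\omega)\le r.$$

*Step 1: a common set of reference blocks.* Draw independent blocks $f_0,\dots,f_m$, using $\gamma$ conditioned on $\Omega$. Call an index $i$ *redundant* if there are $a,a'\in\{0,\dots,L\}^{m+1}$ with
$$a_i\ne a_i',\qquad\sum_la_lf_l\equiv\sum_la_l'f_l.$$
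Let $I$ be the set of remaining indices. The $(L+1)^{|I|}$ coefficient vectors supported on $I$ give pairwise inequivalent multisets, so $|I|\le m/2$. By exchangeability, index $0$ is redundant with probability at least $1/2$.

Fix $f_1,\dots,f_m$ so that this holds conditionally. Let $\mathcal R$ be the finite set of blocks $f$ that make index $0$ redundant when $f_0=f$. Then $\Omega_0=\{\omega\in\Omega:f_\omega\in\mathcal R\}$ has measure at least $1/4$.

For each $f\in\mathcal R$, divide a witnessing relation by $a_0-a_0'$. This defines $\phi(f)\in\mathbb R^m$ with
$$f+\sum_{i=1}^m\phi_i(f)f_i=c_f(g_f-g_f'),\qquad g_f\equiv g_f',\qquad|g_f|,|g_f'|\le L(m+1)r.\tag{7}$$

*Step 2: the kernel of the features.* For $h\in\mathbb R^{\mathcal R}$, put
$$\Phi h=\sum_fh(f)\phi(f),\qquad\Xi h=\sum_fh(f)\xi(f),\qquad w_h=\sum_fh(f)f.$$
Suppose $\Phi h=0$. By Carathéodory's theorem we may replace $h$ with a vector having at most $2d^2$ nonzero entries, without changing $\Phi h$ or $C(w_h)$ and without increasing $\|h\|_1$.

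Summing (7) with weights $h(f)$ cancels the reference blocks. It expresses $w_h$ as a combination of collisions of total size at most $16d^5\sqrt n\le n/d^3$. Apply Lemma 2 with both signs, use $\|w_h\|_1\le r\|h\|_1$, and pass to the submatrix. This gives
$$\sigma_{2k-1}(\Xi h)\le K\varepsilon r^{3/2}k^{-2}\|h\|_1.$$
Take $k=\lceil\delta^2r/2500\rceil$. For any $f'\in\mathcal R$, the trace inequality now yields
$$|\langle\Xi h,\xi(f')\rangle|\le\frac{17}{\sqrt r}\Big(\sqrt{2k-2}\,\|\Xi h\|_F+r\,\sigma_{2k-1}(\Xi h)\Big)\le\frac\delta2\|\Xi h\|_F+\eta\|h\|_1,\tag{8}$$
where $\eta=K_\delta\varepsilon$.

*Step 3: duality.* The right side of (8) is a norm of the pair $(\Xi h,h)$. By Hahn–Banach there are $\Delta$ and $e$, with $\|\Delta\|_F\le\delta/2$ and $\|e\|_\infty\le\eta$, such that
$$h\mapsto\langle\Xi h,\xi(f')-\Delta\rangle-\langle h,e\rangle$$
vanishes on $\ker\Phi$. This functional therefore equals $\langle\Phi h,\psi(f')\rangle$ for some $\psi(f')\in\mathbb R^m$. Set $\zeta(f')=\xi(f')-\Delta$. Evaluating at coordinate vectors $h$, and composing all four maps with $\omega\mapsto f_\omega$, gives (3). $\square$

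## C Analysis of Nonlinear Features

### C.1 Tools

We use three published results.

**(T1) Regular position** (Pisier [19, Chapter 7]). Every symmetric convex body in $\mathbb R^m$ has an invertible linear image $\mathcal K$ such that, for all $t\ge1$, both $\mathcal K$ and its polar $\mathcal K^\circ$ can be covered by $\exp(Km/t)$ Euclidean balls of radius $t$.

**(T2) Gaussian transport** (Talagrand [20]). If $\gamma(\Omega_1)>0$, there is a coupling of $\omega\sim\gamma$ and $\omega_1\sim\gamma(\cdot\mid\Omega_1)$ with $\mathbb E\|\omega-\omega_1\|_F^2\le2\log(1/\gamma(\Omega_1))$.

**(T3) Second-order noncommutative Khintchine inequality** (Haagerup and Pisier [14, Theorem 3.6], in the Gaussian form noted in their introduction). For matrices $M_{\alpha\beta},N_{\alpha\beta}$ of a common size and independent standard Gaussians $g_\alpha,g_\beta'$,
$$\Big|\sum_{\alpha,\beta}\langle M_{\alpha\beta},N_{\alpha\beta}\rangle\Big|\le K\,[N]\ \mathbb E\Big\|\sum_{\alpha,\beta}g_\alpha g_\beta'M_{\alpha\beta}\Big\|_*.$$
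Here $[N]$ is the largest operator norm of the four block matrices obtained by attaching each of $\alpha,\beta$ to either the row index or the column index of $N_{\alpha\beta}$.

For a linear operator $E$ on $\mathbb R^{p\times p}=\mathbb R^p\otimes\mathbb R^p$, define
$$\|E\|_{\rm cpl}=\sup\big|\mathbb E\langle X(\omega),EX(\omega')\rangle\big|,$$
where the supremum is over all couplings of $\omega\sim\gamma$ and $\omega'\sim\gamma$. The coupling $\omega'=\omega$ shows that
$$|\operatorname{tr}E|\le p^2\|E\|_{\rm cpl}.\tag{9}$$
Throughout this appendix, $\bar m=\max\{m,pr\}$ and $\kappa=\sqrt{\bar m/(pr)}\ge1$.

### C.2 Linearising the features

The second step of the next proof is Pisier's $K$-convexity argument [19, Chapter 2]. The first step makes its cost depend on $\kappa$ alone, and not on the dimension.

**Lemma 5.** *Suppose an $(m,\delta,\eta)$-feature system exists, with $\delta,\eta\le1$ and $p\ge K_\delta$. For each $\theta\in(0,1)$ there are linear operators $F,F'$ on $\mathbb R^{p\times p}$ and linear maps $\Phi,\Psi:\mathbb R^{p\times p}\to\mathbb R^m$ such that*
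$$\|F-I\|_F,\ \|F'-I\|_F\le K\delta p,\qquad\|F^TF'-\Phi^T\Psi\|_{\rm cpl}\le K_\delta\,\eta\log^4(2\kappa/\theta)+\theta.$$

*Proof. Step 1: bounding the variance.* Replace $\mathbb R^m$ by the span of the values of $\phi$, and project $\psi$ onto it. Let $\mathcal K$ be the absolutely convex hull of these values. Since $\|\xi\|_F,\|\zeta\|_F\le17$, inequality (3) places every value of $\psi$ in $290\mathcal K^\circ$.

Apply (T1), transforming $\psi$ by the inverse transpose so that (3) is preserved. With $t=K\kappa^2/\delta^2$, both coverings have at most $e^{\delta^2pr}$ balls. Hence there are sets $\Omega_1,\Omega_2\subseteq\Omega_0$, each of measure at least $\frac14e^{-\delta^2pr}$, on which $\phi$ and $\psi$ respectively stay in a ball of radius $290t$.

By (T2), for $i=1,2$ we can couple $\omega\sim\gamma$ with $\omega_i\in\Omega_i$ so that $\mathbb E\|\omega-\omega_i\|_F^2\le4\delta^2pr$. Define
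$$(\bar\xi,\bar\phi)(\omega)=\mathbb E[(\xi,\phi)(\omega_1)\mid\omega],\qquad(\bar\zeta,\bar\psi)(\omega)=\mathbb E[(\zeta,\psi)(\omega_2)\mid\omega],$$
using conditional laws carried by $\Omega_i$ for every $\omega$. By bilinearity, these four functions satisfy (3) for all $\omega,\omega'$. Each lies within $290t$ of a constant.

For $\omega\in\Omega$ we have
$$\|X(\omega)-X(\omega_i)\|_F^2\le\frac{32}{pr}\|\omega-\omega_i\|_F^2.$$
The event $\omega\notin\Omega$ contributes at most $Ke^{-p}$ to the expectation of the left side, by Cauchy–Schwarz and $\mathbb E\|X\|_F^4\le K$. Consequently
$$\|\bar\xi-X\|_{L_2},\ \|\bar\zeta-X\|_{L_2}\le K\delta.\tag{10}$$

*Step 2: extracting the bilinear part.* Polynomials $q$ of degree at most $\ell$ satisfy Bernstein's inequality $|q'(0)|\le2\ell\max_{[-1/2,1/2]}|q|$. By Hahn–Banach, some signed measure $\nu$ on $[-1/2,1/2]$ of total variation at most $2\ell$ represents $q\mapsto q'(0)$ on these polynomials. Its moments satisfy
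$$\nu_0=0,\qquad\nu_1=1,\qquad|\nu_k|\le\ell2^{-\ell}\quad(k\ge2).$$

Let $T_\rho^U,T_\rho^V$ be the Gaussian noise operators in $U$ and $V$, and put
$$S=\iint T_\rho^UT_{\rho'}^V\,d\nu(\rho)\,d\nu(\rho').$$
This operator multiplies the Hermite component of bidegree $(k,k')$ by $\nu_k\nu_{k'}$. Let $\mathcal P$ be the projection onto bidegree $(1,1)$. Both $S$ and $\mathcal P$ annihilate constants and are contractions on $L_2$, and $\|S-\mathcal P\|_{L_2\to L_2}\le\ell2^{-\ell}$.

Noise operators do not increase the supremum norm. Applying $S$ in both variables of (3) therefore gives, everywhere,
$$|\langle S\bar\xi(\omega),S\bar\zeta(\omega')\rangle-\langle S\bar\phi(\omega),S\bar\psi(\omega')\rangle|\le(2\ell)^4\eta.$$
By Cauchy–Schwarz, every coupling then satisfies
$$\big|\mathbb E\big[\langle\mathcal P\bar\xi(\omega),\mathcal P\bar\zeta(\omega')\rangle-\langle\mathcal P\bar\phi(\omega),\mathcal P\bar\psi(\omega')\rangle\big]\big|\le(2\ell)^4\eta+Kt^2\ell2^{-\ell}.\tag{11}$$
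Some $\ell\le K_\delta\log(2\kappa/\theta)$ makes the last term at most $\theta$.

*Step 3: averaging.* Average each of the four bilinear functions over $(U,V)\mapsto(UO,VO)$, with $O$ a uniform $r\times r$ orthogonal matrix. Inequality (11) persists, because independent rotations of $\omega$ and $\omega'$ take couplings to couplings.

Since $\mathbb E[O_{ab}O_{a'b'}]=\mathbf 1\{a=a',b=b'\}/r$, the averaged functions are linear in $UV^T$. Write them as $FX$, $F'X$, $\Phi X$ and $\Psi X$. Projection and averaging are $L_2$ contractions that fix $X$. Hence (10) gives $\|F-I\|_F/p=\|FX-X\|_{L_2}\le K\delta$, and likewise for $F'$. $\square$

### C.3 Balancing a linear sketch

The next lemma is a penalised form of operator scaling [13]. We write $\operatorname{tr}_1,\operatorname{tr}_2$ for the partial traces over the two factors of $\mathbb R^p\otimes\mathbb R^p$.

**Lemma 6.** *For every linear $\Psi:\mathbb R^p\otimes\mathbb R^p\to\mathbb R^m$ and every $\lambda>0$, there are $0\preceq A,B\preceq I_p$ and $0\preceq\Pi\preceq I$ with $\operatorname{tr}\Pi\le m$ such that*
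$$\Psi(A\otimes B)^{1/2}(I-\Pi)=0,\qquad\operatorname{tr}_2\Pi=\lambda(I-A),\qquad\operatorname{tr}_1\Pi=\lambda(I-B).$$

*Proof.* For $\sigma>0$, minimise
$$\log\det\big(\sigma I+\Psi(A\otimes B)\Psi^T\big)+\lambda(\operatorname{tr}A-\log\det A+\operatorname{tr}B-\log\det B)$$
over positive definite $A,B$. The first term is bounded below and the second is coercive, so a minimiser exists. Put $G=\Psi(A\otimes B)^{1/2}$ and $\Pi=G^T(\sigma I+GG^T)^{-1}G$. Then $0\preceq\Pi\preceq I$ and $\operatorname{tr}\Pi\le m$.

Differentiating along $A^{1/2}(I+tZ)A^{1/2}$, for symmetric $Z$, gives $\operatorname{tr}_2\Pi=\lambda(I-A)$. In particular $A\preceq I$. The same argument applies to $B$. Finally,
$$G(I-\Pi)=\sigma(\sigma I+GG^T)^{-1}G$$
has norm at most $\sqrt\sigma/2$. Take a convergent subsequence of $(A,B,\Pi)$ as $\sigma\to0$. $\square$

### C.4 Testing against a balanced operator

**Lemma 7.** *Let $0\preceq\Pi\preceq I$ have both partial traces at most $\lambda I$, where $\lambda\ge r$. Then every operator $E$ satisfies*
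$$|\langle E,\Pi\rangle|\le K\sqrt{\lambda/r}\;p^2\|E\|_{\rm cpl}.$$

*Proof.* View an operator as a four-index array $T_{ai,bj}$. For a set of indices, such as $aj$, let $\|T\|_{aj}$ be the operator norm of the matrix whose rows carry those indices and whose columns carry the others.

*Step 1: two families of couplings.* Regard $V,V'$ as vectors in $\mathbb R^{pr}$. Then
$$\langle X(\omega),EX(\omega')\rangle=\frac{V^T\mathbf E\,V'}{p^2r},\qquad\mathbf E_{is,jt}=\sum_{a,b}U_{as}U_{bt}'E_{ai,bj},$$
where $s,t$ range over $1,\dots,r$. Take $U,U',V$ independent and set $V'=OV$, where $O=O(U,U')$ is an orthogonal matrix with $\operatorname{tr}(\mathbf EO)=\|\mathbf E\|_*$. Given $U,U'$, the vector $V'$ is standard Gaussian, so this is a valid coupling. It follows that
$$\mathbb E\|\mathbf E\|_*\le p^2r\|E\|_{\rm cpl}.$$

Apply (T3) with $\alpha=(a,s)$, $\beta=(b,t)$ and
$$M_{\alpha\beta}=(E_{ai,bj})_{i,j}\otimes e_se_t^T,\qquad N_{\alpha\beta}=(T_{ai,bj})_{i,j}\otimes e_se_t^T.$$
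The pairing equals $r^2\langle E,T\rangle$. The four norms in $[N]$ are $r\|T\|_{ai}$, $\sqrt r\|T\|_i$, $\sqrt r\|T\|_j$ and $\|T\|_{aj}$. Hence, for every $T$,
$$|\langle E,T\rangle|\le Kp^2\|E\|_{\rm cpl}\max\Big\{\|T\|_{ai},\frac{\|T\|_i}{\sqrt r},\frac{\|T\|_j}{\sqrt r},\frac{\|T\|_{aj}}r\Big\}.\tag{12}$$
Exchanging $U$ and $V$ preserves $\gamma$ and transposes $X(\omega)$. So we may exchange $a$ and $i$, which gives
$$|\langle E,T\rangle|\le Kp^2\|E\|_{\rm cpl}\max\Big\{\|T\|_{ai},\frac{\|T\|_a}{\sqrt r},\frac{\|T\|_j}{\sqrt r},\frac{\|T\|_{ab}}r\Big\}.\tag{13}$$

*Step 2: splitting $\Pi$ between them.* We have $\|\Pi\|_a^2=\|\operatorname{tr}_2\Pi^2\|\le\lambda$, and similarly for $i$, $b$ and $j$. Take the SVD across the partition $aj\,|\,bi$:
$$\Pi_{ai,bj}=\sum_k\mu_k(G_k)_{aj}(H_k)_{bi},$$
where $(G_k)$ and $(H_k)$ are orthonormal in the Frobenius inner product. The four squared single-index norms are the operator norms of
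$$\sum_k\mu_k^2G_kG_k^T,\qquad\sum_k\mu_k^2G_k^TG_k,\qquad\sum_k\mu_k^2H_kH_k^T,\qquad\sum_k\mu_k^2H_k^TH_k.$$
They can only decrease when terms are deleted.

Let $\tau=\sqrt{\lambda r}$ and write $\Pi=T_1+T_2$, where $T_2$ collects the terms with $\mu_k>\tau$. Both parts have all single-index norms at most $\sqrt\lambda$, and $\|T_1\|_{aj}\le\tau$.

The $ai$ and $ab$ matrices of $T_2$ are, up to reordering columns, $\sum\mu_kG_k\otimes H_k^T$ and $\sum\mu_kG_k\otimes H_k$. We use the operator Cauchy–Schwarz inequality
$$\Big\|\sum_kx_k\otimes y_k\Big\|\le\Big\|\sum_kx_kx_k^T\Big\|^{1/2}\Big\|\sum_ky_k^Ty_k\Big\|^{1/2},$$
placing $\sqrt{\mu_k}$ in each factor. Since $\mu_k\le\mu_k^2/\tau$ for these terms,
$$\|T_2\|_{ai},\ \|T_2\|_{ab}\le\lambda/\tau=\sqrt{\lambda/r}.$$
It follows that $\|T_1\|_{ai}\le1+\sqrt{\lambda/r}$. Now apply (12) to $T_1$ and (13) to $T_2$. $\square$

### C.5 Proof of Theorem 3

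We fix $\delta$ below, and then take $c_1\le\delta^2$ sufficiently small. If $\bar m>\delta^2p^2$, then $m=\bar m$ and we are done. Assume therefore that $\bar m\le\delta^2p^2$.

Take $E=F^TF'-\Phi^T\Psi$ from Lemma 5, with $\theta$ to be chosen. Apply Lemma 6 to $\Psi$ with $\lambda=\bar m/(\delta^2p)=r\kappa^2/\delta^2$. Put
$$J=(A\otimes B)^{1/2},\qquad R=J(I-\Pi).$$
We estimate $\operatorname{tr}(ER)$ in two ways.

*Lower estimate.* We have
$$\|I-J\|_F^2\le\operatorname{tr}(I-A\otimes B)\le p\operatorname{tr}(I-A)+p\operatorname{tr}(I-B)\le2pm/\lambda\le2\delta^2p^2,$$
and $\|\Pi\|_F^2\le m\le\delta^2p^2$. Thus $\|R-I\|_F\le3\delta p$. Since $\|R\|\le1$, also $\|F'R-I\|_F\le K\delta p$. As $\Psi R=0$,
$$\operatorname{tr}(ER)=\langle F,F'R\rangle\ge(1-K\delta)p^2.$$
This $K$ does not depend on $\delta$ or $\theta$. Fix $\delta$ so that the right side is at least $p^2/2$.

*Upper estimate.* Given any coupling $(\omega,\omega')$, take fresh standard Gaussian matrices $Z_1,Z_2$ and put
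$$\omega''=\big(A^{1/2}U'+(I-A)^{1/2}Z_1,\ B^{1/2}V'+(I-B)^{1/2}Z_2\big).$$
Then $\omega''\sim\gamma$ and $\mathbb E[X(\omega'')\mid\omega,\omega']=JX(\omega')$. Hence $\|EJ\|_{\rm cpl}\le\|E\|_{\rm cpl}$. By (9) and Lemma 7,
$$\operatorname{tr}(ER)=\operatorname{tr}(EJ)-\langle EJ,\Pi\rangle\le K(\kappa/\delta)\,p^2\|E\|_{\rm cpl}.$$

Together the two estimates give $\|E\|_{\rm cpl}\ge1/(K_0\kappa)$ for an absolute constant $K_0\ge1$. Choosing $\theta=1/(2K_0\kappa)$ in Lemma 5 yields
$$1\le K\eta\,\kappa\log^4(2\kappa).$$
For $\eta\le c_1$ this forces $\kappa>1$, so $m=\kappa^2pr$. It also forces $\kappa\ge1/(K\eta\log^4(1/\eta))$, as one sees by treating the cases $\kappa\ge1/\eta$ and $\kappa<1/\eta$ separately. Therefore
$$m\ge\frac{pr}{K\eta^2\log^8(1/\eta)}.\qquad\square$$
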